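# An Exact Convergence Criterion for Projected Adaptive Filters on Polyhedra and Compact Locally Nonconical Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kushner's theorem for the projected least mean squares (LMS) algorithm requires a nonsingular input correlation matrix and noise that averages out in every direction. We remove both requirements. We assume that the effective gains stay below a constant less than 2, and that the inputs excite the subspace they span, with uniform upper and lower bounds on successive time blocks. The constraint set is a polyhedron, possibly unbounded, or a compact locally nonconical convex set. The iterates then converge to a point that the inputs cannot distinguish from a given feasible $x$ if and only if a one-sided Kushner–Clark condition holds at $x$. On every other compact convex set, each of the two implications fails for suitable data. On polyhedra, the error and the one-sided noise have the same order, for every rate that decreases slowly from block to block. The convergence and rate theorems are pathwise and also cover nonlinear cocoercive updates.

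## 1. Introduction

Let $\psi_n\in\mathbb R^r$ be the input vector of an adaptive filter or identifier, and let $d_n$ be the observed reference signal, with the observation noise included. Let $G$ be a nonempty closed convex set, and let $\pi_G$ be the Euclidean projection onto it. The projected LMS algorithm is

$$X_{n+1}=\pi_G\big(X_n-a_n\psi_n(\psi_n'X_n-d_n)\big),\qquad X_1\in G,\quad a_n>0. \tag{1.1}$$

Kushner [1, Theorem 1] takes $G$ to be a box. He assumes that $\psi_n\psi_n'$ and $\psi_nd_n$ average, in the sense of Kushner and Clark [2], to a positive definite matrix $R$ and a vector $S$. His conclusion is convergence with probability one (w.p.1) to the point of $G$ closest to $\theta=R^{-1}S$. Section 3 shows that "closest" must be understood in the norm defined by $R$.

The nearest later results are of three kinds.

* *Constrained algorithms.* Kushner and Yin [3] give sufficient conditions for convergence, and Borowski and Miasojedow [4] complete their proof for boxes. Singh, Borkar and Moulines [5] obtain rates on compact polyhedra for martingale and Markov noise. These results control the noise in all directions.
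* *Necessary and sufficient conditions.* Without constraints, and with a unique stable root, noise conditions equivalent to convergence are given in [6], [7], [8]. The corresponding question for rates is treated in [9]. Kouritzin and Sadeghi [10] give pathwise rates for unconstrained linear algorithms with $R>0$.
* *Nonunique optima.* The usual proofs of convergence to a single point require martingale noise with summable weighted variances, up to summable errors, as in [11]. Tadić [12] treats gradient search with nonisolated extrema, using a Łojasiewicz inequality and a rate of decay for the averaged noise.

Two difficulties arise when one looks for an exact condition for (1.1). At a boundary point the projection absorbs outward noise of any size, so the Kushner–Clark condition is not necessary. Also, when $R$ is singular, the projection can move the iterate along the null space of $R$, where there is no restoring force. Approach to the set of optima therefore does not by itself give convergence.

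Theorem 1 deals with both difficulties, on polyhedra and on compact locally nonconical sets. Under the gain and excitation assumptions of Section 2, it gives a necessary and sufficient condition for convergence to a single point. The averages $R$ and $S$ need not exist, and no rate is imposed on the noise. Section 4 gives matching upper and lower rates for polyhedra. Section 5 shows that no other compact convex set can be admitted in Theorem 1. To our knowledge these three results are new, the first two already for the box.

## 2. Assumptions for Convergence

We work with the recursion

$$X_{n+1}=\pi_G\big(X_n-H_n(X_n)\big),\qquad X_1\in G. \tag{2.1}$$

The assumptions refer to one sample path, and everything in them may depend on that path. Fix a subspace $V$ with orthogonal projector $P$, and integers $n_0<n_1<\cdots$. Call $I_k=\{n_k,\dots,n_{k+1}-1\}$ the $k$th block. Write $\max_{(k)}$ for the maximum over $n_k\le m\le n\le n_{k+1}$.

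**B1.** For $n\ge n_0$, $H_n$ maps $G$ into $V$, and there are numbers $0\le\ell_n\le\ell<2$ such that

$$|H_n(y)-H_n(z)|^2\le\ell_n\langle H_n(y)-H_n(z),y-z\rangle,\qquad y,z\in G.$$

**B2.** There are $\lambda,\Lambda>0$ such that, for all $k$ and all $y,z\in G$,

$$\sum_{i\in I_k}\ell_i\le\Lambda,\qquad \sum_{i\in I_k}\langle H_i(y)-H_i(z),y-z\rangle\ge\lambda|P(y-z)|^2 .$$

For (1.1), $H_n(y)=a_n\psi_n(\psi_n'y-d_n)$ and $\ell_n=a_n|\psi_n|^2$. Both assumptions hold if $\psi_n\in V$, $a_n|\psi_n|^2\le\ell<2$, and the matrices $\sum_{I_k}a_i\psi_i\psi_i'$ are bounded and at least $\lambda P$. The gains need not tend to zero.

The assumptions also cover the Robbins–Monro update $H_n(y)=a_n(h(y)-\xi_n)$, when $h$ is Lipschitz and strongly monotone, $a_n\to0$ and $\sum a_n=\infty$.

By B1,

$$|H_n(y)-H_n(z)|\le\ell_n|P(y-z)|. \tag{2.2}$$

Thus the data do not distinguish $x\in G$ from any other point of

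$$F(x)=\{y\in G:Py=Px\}.$$

Put $W_{m,n}(x)=-\sum_{i=m}^{n-1}H_i(x)$. Our noise condition at $x$ is the following.

**B3$(x)$.** For each $y\in G$,

$$\lim_{k\to\infty}\ \max_{(k)}\ \langle y-x,W_{m,n}(x)\rangle=0 .$$

The maximum is nonnegative, because $m=n$ is allowed. The condition involves only the data at $x$, and it puts no restriction on negative values of the inner product. For the box $[-B,B]^r$ it requires the following quantities to tend to zero, uniformly within blocks:

* the $i$th coordinate of $W_{m,n}(x)$, if $|x_i|<B$;
* the negative part of that coordinate, if $x_i=B$;
* its positive part, if $x_i=-B$.

*The constraint set.* The set $G$ is *locally nonconical* (LNC) if, whenever $x,y\in G$ and $x_j\to x$ in $G$, we have $x_j+\frac12(y-x)\in G$ for all large $j$. We take this notion from Akemann, Shell and Weaver [13].

Polyhedra and strictly convex sets are LNC, and the class is closed under finite intersections and products. It thus includes boxes, energy constraints, and bounds on the moduli of complex taps. A circular cone in $\mathbb R^3$ is not LNC.

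Write $N_G(z)=\{\nu:\langle y-z,\nu\rangle\le0\text{ for all }y\in G\}$ for the normal cone at $z\in G$.

**Lemma 1.** *A closed convex set $G$ is LNC if and only if, for all $x,y\in G$, there is a neighborhood $U$ of $x$ such that*

$$\langle y-x,\nu\rangle\le0\quad\text{for all }z\in U\cap G,\ \nu\in N_G(z). \tag{2.3}$$

*Proof.* Let $w=(y-x)/2$. If $G$ is LNC, then $z+w\in G$ for all $z\in G$ near $x$, which gives (2.3).

Conversely, suppose that $x_j\to x$ in $G$ and $x_j+w\notin G$. Put $z_j=\pi_G(x_j+w)$ and $\mu_j=x_j+w-z_j$. Then $z_j\to x+w\in G$, $0\ne\mu_j\in N_G(z_j)$, and

$$\langle w,\mu_j\rangle=|\mu_j|^2+\langle z_j-x_j,\mu_j\rangle>0.$$

So (2.3) fails for the pair $(x+w,y)$. Q.E.D.

## 3. Convergence, Pathwise and w.p.1

**Theorem 1.** *Assume B1 and B2. Let $G$ be a polyhedron or a compact LNC set, and let $x\in G$. The following are equivalent.*

(i) *B3$(x)$ holds.*

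(ii) *$PX_n\to Px$.*

(iii) *$X_n$ converges to a point of $F(x)$.*

*Proof.* Clearly (iii) implies (ii). We prove here that (iii) implies (i) for both kinds of set, and that (i)$\Rightarrow$(ii)$\Rightarrow$(iii) for compact $G$. The last two implications for polyhedra are proved in Section 4.

Put $F=F(x)$, $W_{m,n}=W_{m,n}(x)$, and

$$e(y)=y-\pi_F(y),\quad e_n=e(X_n),\quad u_n=H_n(X_n)-H_n(x),\quad s_n=\langle u_n,e_n\rangle .$$

Since $u_n\in V$ and $Pe_n=P(X_n-x)$, B1 gives $s_n\ge0$ and $|u_n|^2\le\ell_ns_n$. The recursion can be written as

$$X_{n+1}=X_n-H_n(X_n)-\nu_{n+1},\qquad \nu_{n+1}\in N_G(X_{n+1}),$$

and therefore

$$X_n-X_m=W_{m,n}-\sum_{j=m}^{n-1}(u_j+\nu_{j+1}). \tag{3.1}$$

*Necessity of the noise condition.* Suppose that $X_n\to\bar x\in F$, and set

$$E_k=\max_{n_k\le n\le n_{k+1}}|X_n-\bar x|.$$

If a vector $w$ satisfies $\langle w,\nu_{j+1}\rangle\le0$ for all $j\in I_k$, then (2.2) and (3.1) give

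$$\max_{(k)}\langle w,W_{m,n}\rangle\le(2+\Lambda)|w|E_k. \tag{3.2}$$

For fixed $y\in G$, Lemma 1 shows that this applies to $w=y-\bar x$ when $k$ is large. Also $\langle y-x,W_{m,n}\rangle=\langle y-\bar x,W_{m,n}\rangle$, because $W_{m,n}\in V$. Hence (iii) implies (i).

*A backward estimate.* Under B3 the individual terms $H_n(x)$ can be arbitrarily large, so the usual equicontinuity argument is unavailable. We start instead at a time when the error is nearly maximal and follow the path backward. The next lemma shows that the error must then have been nearly constant over a whole block, which B2 allows only if $Pe_n$ is small.

**Lemma 2.** *Assume B1 and B2, with $G$ closed and convex. There is $K=K(\ell,\lambda,\Lambda)\ge1$ with the following property. Let $k\ge1$ and $n_k\le n\le n_{k+1}$. Let $p\in F$, $v\in N_F(p)$, and $\alpha,\delta>0$ with $K\alpha\le\delta^2$. Suppose that*

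(a) *$\langle v,\nu\rangle\ge0$ whenever $y\in G$, $|e(y)-v|\le\delta$ and $\nu\in N_G(y)$;*

(b) *$|e_i|^2\le|v|^2+\alpha$ and $\langle v,W_{i,n}\rangle\le\alpha$ for $n_{k-1}\le i\le n$;*

(c) *$\langle v,X_n-p\rangle\ge|v|^2-\alpha$.*

*Then $|Pe_n|^2\le K\alpha$.*

*Proof of the lemma.* Define

$$\tau=\frac{2+\ell}4,\quad \eta=\frac{2-\ell}{2+\ell},\quad K_0=\frac5\eta\exp\frac{2\Lambda}\eta,\quad K=K_0\max\Big\{1,\frac{(\sqrt\Lambda+2\Lambda)^2}{\lambda^2}\Big\}.$$

Let $q_i=|e_i-v|^2$. Since $v\in N_F(p)$, we have $\langle v,X_i-p\rangle\le\langle v,e_i\rangle$. With (b), this gives

$$q_i\le\alpha+2\big(|v|^2-\langle v,X_i-p\rangle\big). \tag{3.3}$$

We also have

$$\langle v,u_j\rangle\ge s_j-(q_j\ell_js_j)^{1/2}\ge(1-\tau)s_j-\frac{\ell_jq_j}{4\tau}. \tag{3.4}$$

We prove by downward induction that, for $n_{k-1}\le i\le n$,

$$q_i+\sum_{j=i}^{n-1}s_j\le\frac{5\alpha}\eta\prod_{i<j<n}\Big(1+\frac{\ell_j}\eta\Big)\le K_0\alpha . \tag{3.5}$$

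The second inequality follows from B2. For $i=n$, (3.3) and (c) give $q_n\le3\alpha$, which suffices.

Suppose that (3.5) holds at all indices $j$ with $i<j\le n$. At these indices $q_j\le\delta^2$, so $\langle v,\nu_j\rangle\ge0$ by (a). Then (3.1), (b) and (c) yield

$$|v|^2-\langle v,X_i-p\rangle\le2\alpha-\sum_{j=i}^{n-1}\langle v,u_j\rangle .$$

Substituting in (3.3) and using (3.4), we get

$$q_i+2(1-\tau)\sum_{j=i}^{n-1}s_j\le5\alpha+\frac1{2\tau}\sum_{j=i}^{n-1}\ell_jq_j .$$

Move the term $j=i$ of the last sum to the left side. Since $1-\ell/(2\tau)=\eta$, $2(1-\tau)\ge\eta$ and $2\tau\ge1$,

$$\eta\Big(q_i+\sum_{j=i}^{n-1}s_j\Big)\le5\alpha+\sum_{i<j<n}\ell_jq_j .$$

Insert the product bounds (3.5) for the $q_j$ on the right. The sum telescopes and gives (3.5) at $i$.

Now apply B2 on $I_{k-1}$ to the pair $X_n,x$. By (2.2), the Schwarz inequality and (3.5),

$$\begin{aligned}\lambda|Pe_n|&\le\sum_{j\in I_{k-1}}|H_j(X_n)-H_j(x)|\\&\le\sum_{j\in I_{k-1}}\big((\ell_js_j)^{1/2}+\ell_j|e_n-e_j|\big)\le(\sqrt\Lambda+2\Lambda)(K_0\alpha)^{1/2}.\end{aligned}$$

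This proves the lemma.

*Approach to $F$ for compact $G$.* Assume (i). Choose a subsequence along which $|e_n|$ tends to its upper limit and $X_n$ tends to some $\bar x$. Put $p=\pi_F(\bar x)$ and $v=e(\bar x)$. Then $v\in N_F(p)$ and $|v|=\limsup|e_n|$.

Condition (a) of Lemma 2 holds for some $\delta>0$. Otherwise there are $y_j\in G$ and $\mu_j\in N_G(y_j)$ with $e(y_j)\to v$ and $\langle v,\mu_j\rangle<0$. By compactness we may assume that $y_j\to y$. Then $y-v=\pi_F(y)\in G$, and Lemma 1 for the pair $(y,y-v)$ gives a contradiction.

Fix $0<\alpha\le\delta^2/K$. We have $\langle v,W_{i,n}\rangle=\langle\bar x-x,W_{i,n}\rangle$, and the sums in (b) extend over at most two blocks. By B3$(x)$ and the choice of $v$, conditions (b) and (c) hold for all large $n$ in the subsequence.

Lemma 2 now gives $|Pv|^2\le K\alpha$. Since $\alpha$ can be arbitrarily small, $Pv=0$. Thus $\bar x\in F$ and $v=0$. It follows that $e_n\to0$, which proves (ii).

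*Convergence to one point for compact $G$.* Assume (ii). Every limit point of $X_n$ lies in $F$, so $e_n\to0$. Let $Q$ be the orthogonal projector onto $L=\operatorname{span}(F-F)$. The map $I-Q$ is constant on $F$, so $(I-Q)X_n$ converges. Since $L\perp V$,

$$QX_n=QX_{n+1}+Q\nu_{n+1}. \tag{3.6}$$

We may assume that $L\ne\{0\}$. We use the interior ball argument familiar from the theory of reflection in convex sets [14]. The LNC property allows it to be applied within $L$, even when $F$ lies in the boundary of $G$.

Choose an orthonormal basis $\{b_i\}$ of $L$, a point $z$ in the relative interior of $F$, and $c>0$ such that all the points $z\pm2c\sqrt r\,b_i$ lie in $F$. By Lemma 1, each $f\in F$ is the center of an open ball $U_f$, of radius at most $c$, such that

$$\langle z\pm2c\sqrt r\,b_i-f,\nu\rangle\le0\quad\text{for all }i,\ y\in U_f\cap G,\ \nu\in N_G(y).$$

For such $y$ and $\nu$,

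$$\langle f-z,Q\nu\rangle\ge2c\sqrt r\max_i|\langle b_i,\nu\rangle|\ge2c|Q\nu|,$$

and hence $\langle y-z,Q\nu\rangle\ge c|Q\nu|$.

For large $n$, the iterate $X_{n+1}$ lies in one of the balls $U_f$. Then (3.6) gives

$$|Q(X_n-z)|^2\ge|Q(X_{n+1}-z)|^2+2c|QX_{n+1}-QX_n| .$$

Therefore $\sum|QX_{n+1}-QX_n|<\infty$, and (iii) follows. Q.E.D.

*Application to the filter.* Let $a_n\to0$ and $\sum a_n=\infty$, and choose blocks with $1\le\sum_{I_k}a_i\le2$. Call a sequence $\zeta_n$ *negligible* if, w.p.1,

$$\max\Big\{\Big|\sum_{i=m}^{n-1}a_i\zeta_i\Big|:n\ge m,\ \sum_{i=m}^{n-1}a_i\le2\Big\}\to0\quad\text{as }m\to\infty .$$

The hypotheses of [1, Theorem 1] imply that $\psi_n\psi_n'-R$ and $\psi_nd_n-S$ are negligible, with $R>0$. Put $J(y)=\frac12y'Ry-S'y$.

**Corollary 1.** *Let $G$ be as in Theorem 1, and let $a_n\to0$ and $\sum a_n=\infty$. Suppose that $\psi_n\psi_n'-R$ and $\psi_nd_n-S$ are negligible, where $R$ is positive semidefinite, and that $\psi_n\in\operatorname{range}R$ w.p.1. Then the sequence (1.1) converges w.p.1 to a minimizer of $J$ on $G$. The limit may be random.*

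*Proof.* Take $V=\operatorname{range}R$. The constant sequence $(I-P)S$ is negligible, so $S\in V$ and $J(y)=J(Py)$. The function $J$ is strongly convex on $V$, and $PG$ is closed. Hence a minimizer $x$ exists, and the set of all minimizers is $F(x)$.

Negligibility gives $a_n|\psi_n|^2\to0$ and $\sum_{I_k}a_i\psi_i\psi_i'=(\sum_{I_k}a_i)R+o(1)$. So B1 and B2 hold after finitely many blocks are discarded. Uniformly within blocks,

$$W_{m,n}(x)=\Big(\sum_{i=m}^{n-1}a_i\Big)(S-Rx)+o(1).$$

Since $S-Rx\in N_G(x)$, B3$(x)$ holds. Q.E.D.

The range condition is automatic when $E\psi_n\psi_n'=R$ for all $n$. By the ergodic theorem and summation by parts, the corollary therefore applies with $a_n=1/n$ to all stationary ergodic data with $E|\psi_1|^2+E|\psi_1d_1|<\infty$. No rank or mixing condition is needed.

When $R>0$, the limit minimizes $(y-\theta)'R(y-\theta)$ on $G$. It can differ from the point $\pi_G(\theta)$ named in [1]. For example, take

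$$G=[-1,1]^2,\qquad R=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\theta=(2,0)'.$$

At $x=(1,\frac12)'$ we have $R(\theta-x)=(\frac32,0)'\in N_G(x)$. So the limit is $x$, whereas $\pi_G(\theta)=(1,0)'$.

For independent data, Theorem 1 gives an exact moment condition.

**Corollary 2.** *Let $G$ be a polyhedron and let $a_n=n^{-\chi}$, where $0<\chi\le1$. Let $(\psi_n,d_n)$ be i.i.d., with $E|\psi_1|^{2/\chi}+E|\psi_1d_1|<\infty$. Put $R=E\psi_1\psi_1'$ and $S=E\psi_1d_1$. Let $x$ minimize $J$ on $G$, and put $g_n=\psi_n(d_n-\psi_n'x)$. The probability that (1.1) converges to a minimizer is one if*

$$E\big(\langle y-x,g_1\rangle^+\big)^{1/\chi}<\infty\quad\text{for every }y\in G, \tag{3.7}$$

*and is zero otherwise.*

*Proof.* We use the following result from [6]. If $\zeta_n$ is i.i.d. with mean zero and $E|\zeta_1|^{1/\chi}<\infty$, then the scalar recursion $Z_{n+1}=Z_n-a_n(Z_n-\zeta_n)$ tends to zero w.p.1. Summing the recursion shows that such a sequence $\zeta_n$ is negligible. In particular $\psi_n\psi_n'-R$ is negligible, so B1 and B2 hold w.p.1 with $V=\operatorname{range}R$. As before, the set of minimizers is $F(x)$.

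Assume (3.7), fix $y\in G$, and let $\zeta_n^M=\max\{\langle y-x,g_n\rangle,-M\}$. Then $\zeta_n^M-E\zeta_1^M$ is negligible, so w.p.1

$$\limsup_k\max_{(k)}\langle y-x,W_{m,n}(x)\rangle\le2(E\zeta_1^M)^+ .$$

As $M\to\infty$, $E\zeta_1^M\to\langle y-x,S-Rx\rangle\le0$. Finitely many vectors $y-x$ generate the cone of feasible directions at $x$. Hence B3$(x)$ holds w.p.1.

If (3.7) fails for some $y$, the Borel–Cantelli lemma gives $a_n\langle y-x,g_n\rangle>1$ infinitely often, w.p.1. Then B3$(x)$ fails w.p.1. Theorem 1 gives both assertions. Q.E.D.

For example, if $G=[-1,1]$, $\psi_n=1$ and $Ed_1\ge1$, then (3.7) restricts only the lower tail of $d_1$. The hypotheses of [1] force a moment of order $1/\chi$ in both tails.

## 4. Rates and Constant Gains on Polyhedra

Let $G=\{y:\langle c_j,y\rangle\le\beta_j\text{ for all }j\}$, with finitely many unit vectors $c_j$. Fix $x\in G$ and keep the notation of Section 3. The set

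$$T=\{tP(y-x):t\ge0,\ y\in G\}$$

is a polyhedral cone. Define

$$\varepsilon_k=\max_{(k)}\ \max_{v\in T,\,|v|\le1}\langle v,W_{m,n}\rangle,\qquad D_k=\max_{n_k\le n\le n_{k+1}}|e_n| .$$

The intersection of $T$ with a cube is the convex hull of finitely many points of $T$. It follows that B3$(x)$ is equivalent to $\varepsilon_k\to0$.

**Theorem 2.** *Assume B1 and B2, and let $G$ be a polyhedron. There are constants $\kappa\in(0,1)$ and $\sigma,C>0$, depending only on $G,V,x,\ell,\lambda,\Lambda$, such that the following hold.*

(a) *For all $k\ge1$,*

$$D_k\le\max\{(1-\kappa)D_{k-1},\ (\varepsilon_{k-1}+\varepsilon_k)/\kappa\}.$$

(b) *If $n_0\le m\le n$ and $|e_i|\le D\le\sigma$ for $m\le i\le n$, then $|X_n-X_m|\le CD$.*

(c) *Suppose that $X_n\to\bar x\in F$. Let $\omega_k>0$ be nonincreasing, with $\omega_{k+1}/\omega_k\to1$. Then*

$$C^{-1}\limsup_k\frac{\varepsilon_k}{\omega_k}\le\limsup_k\frac{E_k}{\omega_k}\le C\limsup_k\frac{\varepsilon_k}{\omega_k}.$$

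*Proof.* We use Hoffman's theorem [15]. For each matrix $A$ there is a constant $h_A$ such that

$$\operatorname{dist}(y,\{z:Az\le b\})\le h_A|(Ay-b)^+|$$

for all $y$ and all $b$ for which the set is nonempty. Applied to $F$, it gives $h\ge1$ with

$$|e(y)|\le h|Pe(y)|,\qquad y\in G. \tag{4.1}$$

*The contraction estimate (a).* We select finitely many test directions that are compatible with the nearby faces of $G$. This is in the spirit of the construction of Dupuis and Ishii [16] for the Skorokhod problem.

For a unit vector $z$, choose $\delta(z)\in(0,1]$ smaller than every nonzero $|\langle c_j,z\rangle|$. Set $\kappa(z)=\delta(z)^2/(8Kh^2)$, with $K$ from Lemma 2.

There are only finitely many cones $N=N_F(p)$, $p\in F$. For each of them, cover the compact set

$$\Sigma_N=\{z\in N:|z|=1,\ Pz\in T\}$$

by finitely many open balls with centers $z\in\Sigma_N$ and radii $\kappa(z)$. Let $\kappa$ be the minimum of $1/8$ and all these radii.

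Put $\rho=\max\{D_{k-1},D_k,(\varepsilon_{k-1}+\varepsilon_k)/\kappa\}$. Suppose that $|e_n|>(1-\kappa)\rho$ for some $n$ with $n_k\le n\le n_{k+1}$. Let $p=\pi_F(X_n)$ and $N=N_F(p)$. Then $e_n/|e_n|\in\Sigma_N$, so it is within $\kappa(z)$ of one of the chosen centers $z\in\Sigma_N$. We apply Lemma 2 with

$$v=\rho z,\qquad\delta=\rho\,\delta(z),\qquad\alpha=2\kappa(z)\rho^2 .$$

Here $K\alpha=\delta^2/(4h^2)\le\delta^2$. Its three conditions are checked as follows.

* If constraint $j$ is active at $y\in G$, then $\langle c_j,e(y)\rangle\ge0$, because $\pi_F(y)\in G$. If also $|e(y)-v|\le\delta$, then $\langle c_j,z\rangle\ge-\delta(z)$, which forces $\langle c_j,z\rangle\ge0$. The active $c_j$ generate $N_G(y)$, so the first condition holds.
* For $n_{k-1}\le i\le n$, we have $|e_i|\le\rho=|v|$ and $\langle v,W_{i,n}\rangle=\rho\langle Pz,W_{i,n}\rangle\le\rho(\varepsilon_{k-1}+\varepsilon_k)\le\alpha$.
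* We have $\langle v,X_n-p\rangle=\rho\langle z,e_n\rangle\ge\rho^2(1-\kappa)(1-\kappa(z))\ge\rho^2-\alpha$.

Lemma 2 and (4.1) give $|e_n|^2\le h^2K\alpha\le\rho^2/4$. This contradicts $|e_n|>7\rho/8$. Hence $D_k\le(1-\kappa)\rho$, which implies (a).

*The motion along $F$ (b).* Let $Q$ be the projector onto $\operatorname{span}(F-F)$, so that (3.6) holds. Let $\Gamma=\{j:Qc_j\ne0\}$. For $j\in\Gamma$, the function $\langle c_j,\cdot\rangle$ is not constant on $F$, so its constraint is strict at any relative interior point of $F$. Hence there is $\sigma>0$ such that

$$F_D=\{f\in F:\langle c_j,f\rangle\le\beta_j-D\text{ for all }j\in\Gamma\}$$

is nonempty for $0\le D\le\sigma$. The point $\pi_F(X_m)$ violates each added inequality by at most $D$. By Hoffman's theorem there is $z\in F_D$ with $|X_m-z|\le C_1D$, where $C_1$ depends only on $G,V,x$.

We have $Q(X_i-z)=X_i-z-(I-Q)e_i$. If $m<i\le n$ and $j\in\Gamma$ is active at $X_i$, then

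$$\langle Q(X_i-z),c_j\rangle\ge D-|e_i|\ge0 .$$

For $j\notin\Gamma$ this inner product vanishes. Thus $\langle Q(X_i-z),\nu_i\rangle\ge0$, and (3.6) shows that $|Q(X_i-z)|$ is nonincreasing for $m\le i\le n$. Consequently $|X_n-z|\le(C_1+1)D$, and $|X_n-X_m|\le(2C_1+1)D$.

*The rate (c).* Let $\bar T=\{t(y-\bar x):t\ge0,\ y\in G\}$, so that $P\bar T=T$. For $v\in T$, apply Hoffman's theorem at the origin to the system $w\in\bar T$, $Pw=v$. It gives a solution with $|w|\le C_2|v|$. Only finitely many cones $\bar T$ can occur, so $C_2$ can be taken independent of $\bar x$.

For large $i$, every constraint active at $X_i$ is active at $\bar x$. Hence $\langle w,\nu_i\rangle\le0$ for all $w\in\bar T$. Since $\langle v,W_{m,n}\rangle=\langle w,W_{m,n}\rangle$, (3.2) gives $\varepsilon_k\le C_2(2+\Lambda)E_k$ for large $k$. This proves the left inequality.

For the right inequality, suppose that $M=\limsup\varepsilon_k/\omega_k$ is finite. By (a), for large $k$,

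$$\frac{D_k}{\omega_k}\le\max\Big\{\Big(1-\frac\kappa2\Big)\frac{D_{k-1}}{\omega_{k-1}},\ \frac{2M+o(1)}\kappa\Big\}.$$

So $\limsup D_k/\omega_k\le2M/\kappa$. Since $D_k\to0$, we may let $n\to\infty$ in (b). For large $k$ this gives

$$E_k\le(2C_1+1)\sup_{j\ge k}D_j\le(2C_1+1)\,\omega_k\sup_{j\ge k}\frac{D_j}{\omega_j}.$$

The right inequality follows. Q.E.D.

*Completion of Theorem 1 for polyhedra.* If B3$(x)$ holds, then $\varepsilon_k\to0$, and (a) gives $D_k\to0$. Thus (i) implies (ii). If (ii) holds, then $e_n\to0$ by (4.1), and (b) shows that $X_n$ is a Cauchy sequence. Thus (ii) implies (iii). Boundedness of the iterates was not assumed. Q.E.D.

**Corollary 3.** *Let $G$ be a polyhedron, and let $a_n=n^{-\chi}$ with $0\le\gamma<\chi<1$. Let $R$ be positive semidefinite, with $\psi_n\in V=\operatorname{range}R$. Suppose that, for some $x\in G$ and $g\in N_G(x)$,*

$$\sum_{i\le n}(\psi_i\psi_i'-R)=o(n^\chi),\qquad\sum_{i\le n}\big[\psi_i(d_i-\psi_i'x)-g\big]=o(n^{\chi-\gamma}).$$

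*Then (1.1) converges to some $\bar x\in F(x)$, and $|X_n-\bar x|=o(n^{-\gamma})$.*

*Proof.* Blocks with $1\le\sum_{I_k}a_i\le2$ satisfy $n_{k+1}/n_k\to1$. For any sequence $\zeta_i$, summation by parts gives

$$\Big|\sum_{i=m}^{n-1}a_i\zeta_i\Big|\le2a_m\max_{j<n}\Big|\sum_{i\le j}\zeta_i\Big| .$$

The first hypothesis therefore yields B1 and B2, as in Corollary 1. The vector $g$ is a limit of averages of vectors in $V$, so $g\in V$ and $\langle v,g\rangle\le0$ for $v\in T$. The second hypothesis then yields $\varepsilon_k=o(n_k^{-\gamma})$. Apply Theorem 1, and then Theorem 2(c) with $\omega_k=n_k^{-\gamma}$. Q.E.D.

For $G=\mathbb R^r$ and $R>0$, this is the LMS case of [10, Theorem 1(a)]. The corollary shows that the same rate holds with active polyhedral constraints and with a continuum of optima.

*Constant gains.* Theorem 2 applies with $a_n\equiv a$ whenever B1 and B2 hold along the whole path. One example is a periodic input with $a\max_n|\psi_n|^2<2$. Suppose that $\varepsilon=\limsup\varepsilon_k<\kappa\sigma/2$. By (a) and (b), the iterates are bounded, and their limit points lie within $2\varepsilon/\kappa$ of $F$ and within $2C\varepsilon/\kappa$ of each other. Small persistent noise therefore causes no sustained drift along the unexcited directions.

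## 5. Necessity of the Condition on $G$

**Theorem 3.** *Let $G$ be compact and convex but not LNC. For any positive gains and any $X_1\in G$, each of the following occurs for some $x\in G$ and some deterministic data $(\psi_n,d_n)$ in (1.1) that satisfy B1 and B2 with $V=\mathbb R^r$.*

(a) *$X_n\to x$, but B3$(x)$ fails.*

(b) *B3$(x)$ holds, but $X_n$ does not converge.*

*Proof.* By rescaling $(\psi_n,d_n)$ we may assume that $a_n=1$. All the $\psi_n$ will be unit vectors, so B1 holds with $\ell=1$. We use two operations.

A *reset to $z\in G$* consists of $r+1$ steps with $d_n=\psi_n'z$. In the first step $\psi_n$ is parallel to $X_n-z$ (arbitrary if $X_n=z$), which moves the iterate to $z$. The other steps use the $r$ coordinate vectors and leave the iterate at $z$. Throughout the reset, $H_n(z)=0$.

A *push from $z$ by $w\ne0$* is one step with $\psi_n=w/|w|$ and $d_n=\psi_n'z+|w|$. Here $H_n(z)=-w$, and the iterate moves from $z$ to $\pi_G(z+w)$.

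Each block will be a reset followed by a push. Then B2 holds with $\lambda=1$ and $\Lambda=r+2$. By Lemma 1, there are $\bar x,\bar y\in G$, points $x_k\to\bar x$ in $G$, and $\mu_k\in N_G(x_k)$ with

$$\langle\bar y-\bar x,\mu_k\rangle>0\quad\text{for all }k. \tag{5.1}$$

*Construction for (a).* In block $k$, reset to $x_k$ and push by $\mu_k/\langle\bar y-\bar x,\mu_k\rangle$. The push leaves the iterate at $x_k$, so $X_n\to\bar x$. At the push, (2.2) gives $\langle\bar y-\bar x,-H_n(\bar x)\rangle=1+o(1)$. Hence B3$(\bar x)$ fails.

*Construction for (b).* After passing to a subsequence, we can write

$$\mu_k=\sum_{i=1}^pt_{ki}b_i,\qquad t_{ki}>0,\qquad t_{k,i+1}/t_{ki}\to0\quad(i<p),$$

with fixed orthonormal vectors $b_1,\dots,b_p$. To see this, let $b_1$ be a subsequential limit of $\mu_k/|\mu_k|$, and put $t_{k1}=\langle\mu_k,b_1\rangle$. The remainder is orthogonal to $b_1$ and is $o(t_{k1})$. Either it vanishes along a subsequence, or we repeat the construction with it. The process stops after at most $r$ stages.

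Let $\Phi_0=G$, and let $\Phi_i$ be the set of maximizers of $\langle b_i,\cdot\rangle$ on $\Phi_{i-1}$. The set $\Phi=\Phi_p$ is nonempty, compact and convex. Put $M_k=(k+1)/t_{kp}$. For $f\in\Phi$ and $y\in G$,

$$\langle y-f,\mu_k\rangle=0\ \text{ if }y\in\Phi,\qquad M_k\langle y-f,\mu_k\rangle\to-\infty\ \text{ if }y\notin\Phi. \tag{5.2}$$

For the second assertion, take the first $i$ with $y\notin\Phi_i$. Then $y-f$ is orthogonal to $b_1,\dots,b_{i-1}$, and $\langle y-f,b_i\rangle<0$. Thus $\langle y-f,\mu_k\rangle=t_{ki}(\langle y-f,b_i\rangle+o(1))$, while $M_kt_{ki}\to\infty$.

By (5.1) and (5.2), $\bar x\notin\Phi$. Let $x=\pi_\Phi(\bar x)$, so that $x\ne\bar x$. After discarding finitely many terms, we may assume that $x_k\ne x$ for all $k$. In block $k$, reset to $x$ and push by

$$w_k=x_k-x+M_k\mu_k .$$

We have $\pi_G(x+w_k)=x_k$, and in particular $w_k\ne0$. Both $x$ and $\bar x$ are limit points of $X_n$, so the sequence does not converge.

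The only nonzero term $-H_n(x)$ in block $k$ is $w_k$. If $y\in G\setminus\Phi$, then $\langle y-x,w_k\rangle\to-\infty$ by (5.2). If $y\in\Phi$, then

$$\langle y-x,w_k\rangle\to\langle y-x,\bar x-x\rangle\le0,$$

because $x=\pi_\Phi(\bar x)$. Hence B3$(x)$ holds. Q.E.D.

These constructions use general input vectors, and the reference signal may be unbounded. They do not assert that Corollary 1, whose noise hypotheses are stronger, fails on every set that is not LNC.

**Conclusions.** Under B1 and B2, on a polyhedron or a compact LNC set, the projected iterates converge to a point of $F(x)$ exactly when B3$(x)$ holds. Among compact convex sets, the validity of either implication for all such data characterizes the LNC sets. On polyhedra, the one-sided noise also determines the order of the error, for the rates allowed in Theorem 2(c).
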